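\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\md}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pdata}{p_{\mathrm{data}}}

\title{A Short Proof of the Error Bound for\\ Tweedie Moment Projected Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models provide priors for inverse problems, but the score needed to sample the posterior usually has to be approximated. Boys et al.\ proposed an approximation built from two conditional moments, and bounded its total variation error when the prior is a perturbation of a Gaussian. We give a short proof of their theorem. Integration by parts shows that the exact posterior score is nearly affine as a function of the observation. The approximate score is its least-squares affine fit, so the two are close, and Girsanov's theorem finishes the argument. The proof (i) needs no intermediate Gaussian process, (ii) needs no perturbation estimates for covariances, their inverses or Jacobians, and (iii) gives a stronger bound, which is linear in the Lipschitz constant of the perturbation near the Gaussian case and does not depend on the time horizon.
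\end{abstract}

\section{Introduction}\label{sec:intro}

A trained diffusion model \citep{ho2020,song2021} can serve as the prior in a Bayesian inverse problem, provided that its score is corrected to account for the observation. The exact correction is rarely computable. Diffusion posterior sampling (DPS) \citep{chung2023} and pseudoinverse guidance \citep{song2023} approximate it using the conditional mean of the clean signal. The Tweedie Moment Projected Diffusions (TMPD) of \citet{boys2024} also use the conditional covariance, and they come with a guarantee. Theorem~1 of that paper bounds the total variation distance from the sampler's output to the posterior, for priors whose log-density relative to a Gaussian is bounded and Lipschitz.

This paper gives a simpler proof of that theorem. The original argument fixes the observation and compares each factor of the TMPD drift with its Gaussian counterpart. We instead fix the noisy state and let the observation vary. The TMPD drift is then a linear regression of the exact drift on the observation. Regression reproduces affine functions, and the exact drift is affine up to a bounded remainder, so only that remainder contributes to the error. A single use of the Cauchy--Schwarz inequality bounds its contribution.

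Section~\ref{sec:background} fixes notation and states the two classical facts about stochastic differential equations (SDEs) that we use. Section~\ref{sec:methods} gives the regression estimate and Section~\ref{sec:theory} the theorem. Section~\ref{sec:related} compares the argument with earlier work, and Section~\ref{sec:discussion} describes its limitations. Complete proofs are in the appendices. They use no result of \citet{boys2024}.

\section{Technical Background}\label{sec:background}

Let $\beta$ be positive and continuous on $[0,T]$. The variance preserving forward process in $\R^{d_x}$ is
\begin{equation}\label{eq:forward}
 \md X_t=-\tfrac12\beta(t)X_t\,\md t+\sqrt{\beta(t)}\,\md B_t,\qquad X_0\sim\pdata .
\end{equation}
Given $X_0$, the state $X_t$ has law $\N(\sqrt{\alpha_t}X_0,v_tI)$, where $\alpha_t=\exp(-\int_0^t\beta)$ and $v_t=1-\alpha_t$. For $t>0$ set
\begin{equation}\label{eq:snr}
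 s_t=\alpha_t/v_t,\qquad c_t=\sqrt{\alpha_t}/v_t,\qquad\text{so that}\qquad \md s_t=-\beta(t)c_t^2\,\md t .
\end{equation}
A time-dependent vector field $g$ drives the reverse SDE
\begin{equation}\label{eq:reverse}
 \md Z_t=\beta(T-t)\big(\tfrac12Z_t+g_{T-t}(Z_t)\big)\,\md t+\sqrt{\beta(T-t)}\,\md\bar B_t .
\end{equation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|p-q\|_\TV=\sup_D|p(D)-q(D)|\le1$.

\paragraph{Time reversal.} Start \eqref{eq:forward} from any law with finite second moment, and let $g_t$ be the gradient of the log-density of $X_t$. Then $(X_{T-t})_{0\le t<T}$ is a weak solution of \eqref{eq:reverse} \citep[Theorem~2.1]{haussmann1986}. The local regularity required there holds because the marginals are Gaussian convolutions.

\paragraph{Girsanov's theorem.} Let $g$ and $\hat g$ be Borel fields of \emph{linear growth}, that is, bounded by a constant times $1+|x|$ uniformly in $0<t\le T$. For either field and any initial law, \eqref{eq:reverse} has a weak solution on $[0,T]$, unique in law \citep[Corollary~3.5.16, Propositions~5.3.6 and~5.3.10]{karatzas1991}. If the two solutions $Z$ and $\hat Z$ have the same initial law, Girsanov's formula and Pinsker's inequality give
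\begin{equation}\label{eq:girsanov}
 \|\mathrm{Law}(Z_T)-\mathrm{Law}(\hat Z_T)\|_\TV^2\le\frac14\int_0^T\beta(t)\,\E\big|(\hat g_t-g_t)(Z_{T-t})\big|^2\,\md t .
\end{equation}

\subsection{Conditional sampling and the TMPD SDE}

The observation is $Y=HX_0+U\in\R^{d_y}$, where $U\sim\N(0,\sigma_y^2I)$ is independent of the forward process and $\sigma_y>0$. Conditioning on $Y=y$ is defined for every $y$ by Bayes' formula. Let $p_t$ and $p_{t|y}$ be the densities of $X_t$ before and after this conditioning, and put
\[
 m_t(x)=\E[X_0\mid X_t=x],\quad V_t(x)=\mathrm{Cov}(X_0\mid X_t=x),\quad m_t^y(x)=\E[X_0\mid X_t=x,Y=y].
\]
Conditioning on $Y$ changes only the initial law in \eqref{eq:forward}. The exact posterior sampler is therefore \eqref{eq:reverse}, started from $p_{T|y}$, with the field $g_t=\nabla\log p_{t|y}$. The \emph{TMPD SDE} is \eqref{eq:reverse} with the field
\begin{equation}\label{eq:tmpd}
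 \hat g_t=\nabla\log p_t+(\nabla m_t)H^\top\big(HV_tH^\top+\sigma_y^2I\big)^{-1}(y-Hm_t).
\end{equation}
From now on $g$ and $\hat g$ denote these two fields.

\section{Tweedie Moment Projection as Linear Regression}\label{sec:methods}

We first express the error $\hat g_t-g_t$ as the error of one Kalman update. We then bound the latter in a setting that involves no diffusion.

\subsection{Reduction to a Kalman update}

The transition density of \eqref{eq:forward} from $x_0$ to $x$ is proportional to $\exp\big(c_tx^\top x_0-s_t|x_0|^2/2-|x|^2/(2v_t)\big)$. Differentiating in $x$ under the integral sign gives Tweedie's formulas \citep{efron2011},
\begin{equation}\label{eq:tweedie}
 \nabla\log p_t(x)=c_tm_t(x)-x/v_t,\qquad g_t(x)=c_tm_t^y(x)-x/v_t,\qquad\nabla m_t=c_tV_t .
\end{equation}
Substituting them into \eqref{eq:tmpd} yields
\begin{equation}\label{eq:difference}
 \hat g_t-g_t=c_t\Big[m_t+V_tH^\top\big(HV_tH^\top+\sigma_y^2I\big)^{-1}(y-Hm_t)-m_t^y\Big].
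\end{equation}
If we regard the law of $X_0$ given $X_t=x$ as a prior, the bracket is the Kalman estimate minus the true posterior mean.

\subsection{Error of the Kalman update}

Let $X$ have a density proportional to
\begin{equation}\label{eq:tilted}
 \exp\big(\Phi(\xi)+b^\top\xi-\tfrac12\xi^\top A\xi\big),\qquad\xi\in\R^{d_x},
\end{equation}
where $A$ is symmetric positive definite and $|\nabla\Phi|\le L$. Conditioning on a linear Gaussian observation preserves this form and changes only $A$ and $b$.

\begin{prop}[Mean of a perturbed Gaussian]\label{prop:mean}
We have $|\E X-A^{-1}b|\le L\|A^{-1}\|$.
\end{prop}

This is a standard consequence of Gaussian integration by parts \citep{stein1981}; see Appendix~\ref{proof:mean}. It implies that the posterior mean is nearly affine in the observation, which leads to our main estimate.

\begin{prop}[Kalman error]\label{prop:kalman}
Let $m$ and $V$ be the mean and covariance of $X$. Let $Y=HX+U$ with $U\sim\N(0,\sigma_y^2I)$ independent of $X$, and put
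\[
 S=HVH^\top+\sigma_y^2I,\qquad\hat m(y)=m+VH^\top S^{-1}(y-Hm).
\]
Then, for every $y$,
\[
 \big|\hat m(y)-\E[X\mid Y=y]\big|^2\le4L^2\|A^{-1}\|^2\big(1+\sigma_y^{-2}|y-Hm|^2\big).
\]
\end{prop}

Appendix~\ref{proof:kalman} contains the proof.

\section{Theoretical Guarantees}\label{sec:theory}

For a Gaussian prior we may take $L=0$. Proposition~\ref{prop:kalman} and \eqref{eq:difference} then give $\hat g=g$, so TMPD is exact. In general, integrating the same estimate over time gives the following result. Part (b) is Theorem~1 of \citet{boys2024}.

\begin{thm}[Perturbed Gaussian data distribution]\label{thm:main}
Let $\pdata(x)=e^{\Phi(x)}\N(x;\mu_0,\Sigma_0)$, with $\Sigma_0$ positive definite and $|\nabla\Phi|\le L$ everywhere. Fix $y$ and $T>0$, and let $q_T$ be the law at time $T$ of the TMPD SDE started from $p_{T|y}$.
\begin{enumerate}
\item[(a)] With $\lambda=\|\Sigma_0\|$ and $R=\sigma_y^{-2}\,\E|y-HX_0|^2$, where $X_0\sim\pdata$,
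\[
 \|\pdata(\cdot\mid y)-q_T\|_\TV\le L\sqrt{\lambda\,(1+Re^{R/2})}.
\]
\item[(b)] If also $1/M\le e^\Phi\le M$ for some $M\ge1$, then
\[
 \|\pdata(\cdot\mid y)-q_T\|_\TV\le C(1+T^{1/2})\Big((M^{5/2}-1)(L^{1/2}+1)+L^{1/2}\Big),
\]
where $C$ depends only on $y,H,\sigma_y,\mu_0$ and $\Sigma_0$. The factor $1+T^{1/2}$ can be omitted.
\end{enumerate}
\end{thm}

The proof, which includes the well-posedness of the TMPD SDE, is in Appendix~\ref{proof:main}.

The initial law needs a comment. \citet{boys2024} display their SDE with initial law $p_T$ in the main text, but the proof of their theorem (their Appendix~B.2) defines $q_T$ by starting from $p_{T|y}$, as we do. The next proposition shows that the theorem must be read in this way, and it covers every other start.

\begin{prop}[Other initial laws]\label{prop:initial}
If the TMPD SDE starts from an arbitrary law $q_0$, both bounds in Theorem~\ref{thm:main} hold after adding $\|q_0-p_{T|y}\|_\TV$ to the right-hand side. Without an added term they fail for $q_0=p_T$, for every $T>0$.
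\end{prop}

This is proved in Appendix~\ref{proof:initial}.

\section{Related Work}\label{sec:related}

The only earlier proof of Theorem~\ref{thm:main}(b) that we know is that of \citet{boys2024}. It introduces a third SDE, associated with the Gaussian reference prior, and applies the triangle inequality. It then compares the two priors through separate estimates for the posterior densities, the scores, the conditional means, the Jacobians of those means, the conditional covariances, their smallest eigenvalues, and the inverse matrices in \eqref{eq:tmpd}. Proposition~\ref{prop:kalman} replaces all of these estimates and lets us compare TMPD directly with the exact sampler. We keep their use of Girsanov's theorem under linear growth together with Pinsker's inequality, a strategy they credit to \citet{chen2023}. The Kalman form of the update in \eqref{eq:difference} also appears in their paper, where it defines the discrete-time algorithm.

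The ingredients of Proposition~\ref{prop:kalman} are classical. The Kalman estimate is the best affine estimator for any prior with finite variance, a fact that underlies linear Bayes methods \citep{hartigan1969} and analyses of the ensemble Kalman filter \citep{law2016}. Our proof writes it as an average with signed weights. These are the usual regression weights, known in survey sampling as calibration weights \citep{deville1992}. \citet{carrillo2024} bound the error of the mean-field ensemble Kalman filter in a different near-Gaussian setting. \citet{brigati2024} study log-Lipschitz perturbations along the heat flow. They use the stability of this class under Gaussian conditioning, together with a Wasserstein estimate that implies Proposition~\ref{prop:mean}.

More recent analyses of guidance address other questions. \citet{delgadino2026} give a Feynman--Kac formula for the bias of DPS. \citet{burns2026} examine how moment-matching samplers, including TMPD, fail for multimodal priors. \citet{meng2026} derives information identities for the exact guidance term from the conditional Tweedie formula in \eqref{eq:tweedie}, and discusses its Gaussian surrogate.

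\section{Discussion, limitations and future work}\label{sec:discussion}

The proof locates the error of TMPD in the nonlinearity of $y\mapsto\E[X_0\mid X_t=x,Y=y]$. The gradient bound on $\Phi$ controls this nonlinearity. The bound $M$ serves only to control the second moment $R$.

Like the original theorem, ours concerns exact scores, the full conditional covariance and continuous time. The factor $e^{R/2}$ comes from a crude change of measure, chosen for brevity, and it is large when the observation is precise or high-dimensional. Improving this factor and treating the diagonal covariance approximations used in practice are natural next steps.

\appendix

\section{Proofs for Section~\ref{sec:methods}}

\subsection{Proof of Proposition~\ref{prop:mean}}\label{proof:mean}

Since $\Phi$ is Lipschitz, the density \eqref{eq:tilted} and its gradient have Gaussian decay, so the gradient integrates to zero. This says that $\E\nabla\Phi(X)+b-A\,\E X=0$. Hence $\E X-A^{-1}b=A^{-1}\E\nabla\Phi(X)$, which has norm at most $L\|A^{-1}\|$. \hfill$\square$

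\subsection{Proof of Proposition~\ref{prop:kalman}}\label{proof:kalman}

Given $Y=\eta$, the density of $X$ has the form \eqref{eq:tilted} with matrix $A+\sigma_y^{-2}H^\top H\succeq A$ and vector $b+\sigma_y^{-2}H^\top\eta$. By Proposition~\ref{prop:mean},
\[
 \E[X\mid Y=\eta]=a(\eta)+r(\eta),\qquad\text{with $a$ affine and }|r(\eta)|\le L\|A^{-1}\|\text{ for all }\eta .
\]
Define the scalar weight $W=1+(Y-Hm)^\top S^{-1}(y-Hm)$. Since $\E Y=Hm$, $\mathrm{Cov}(Y)=S$ and $\mathrm{Cov}(X,Y)=VH^\top$, we have
\[
 \E W=1,\qquad\E[WY]=y,\qquad\E[WX]=\hat m(y),\qquad\E W^2=1+(y-Hm)^\top S^{-1}(y-Hm).
\]
The first two identities give $\E[Wa(Y)]=a(y)$. As $W$ is a function of $Y$, the third then gives $\hat m(y)=\E\big[W\,\E[X\mid Y]\big]=a(y)+\E[Wr(Y)]$. Therefore
\[
 \big|\hat m(y)-\E[X\mid Y=y]\big|=\big|\E\big[W\big(r(Y)-r(y)\big)\big]\big|\le2L\|A^{-1}\|\sqrt{\E W^2}.
\]
The fourth identity and $S\succeq\sigma_y^2I$ finish the proof. \hfill$\square$

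\section{Proofs for Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\paragraph{Bounding the drift error:}
Given $X_t=x$, the noise $U$ is still $\N(0,\sigma_y^2I)$ and independent of $X_0$, and $X_0$ has a density of the form \eqref{eq:tilted} with $A=\Sigma_0^{-1}+s_tI$ and $b=\Sigma_0^{-1}\mu_0+c_tx$. Here $\|A^{-1}\|=(\lambda^{-1}+s_t)^{-1}$, so \eqref{eq:difference} and Proposition~\ref{prop:kalman} give
\begin{equation}\label{eq:drift}
 |\hat g_t(x)-g_t(x)|^2\le\frac{4L^2c_t^2}{(\lambda^{-1}+s_t)^2}\Big(1+\sigma_y^{-2}|y-Hm_t(x)|^2\Big).
\end{equation}

\paragraph{Bounding the residual:}
Conditioning on $Y=y$ reweights the law of $(X_0,X_t)$ by $\ell/\E\ell$, where $\ell=\exp\big(-|y-HX_0|^2/(2\sigma_y^2)\big)\le1$. Jensen's inequality gives $\E\ell\ge e^{-R/2}$. Applying it also to $y-Hm_t(X_t)=\E[y-HX_0\mid X_t]$, we obtain
\begin{equation}\label{eq:residual}
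 \E\big[|y-Hm_t(X_t)|^2\,\big|\,Y=y\big]\le e^{R/2}\,\E|y-Hm_t(X_t)|^2\le\sigma_y^2Re^{R/2}.
\end{equation}

\paragraph{Integrating in time:}
Both $g$ and $\hat g$ have linear growth, as we check below, so both SDEs are well posed and \eqref{eq:girsanov} applies. By time reversal and path continuity, the solution driven by $g$ from $p_{T|y}$ satisfies $Z_{T-t}\sim p_{t|y}$ and $Z_T\sim\pdata(\cdot\mid y)$. Insert \eqref{eq:drift} and \eqref{eq:residual} into \eqref{eq:girsanov}, and change variables using \eqref{eq:snr}:
\[
 \|\pdata(\cdot\mid y)-q_T\|_\TV^2\le L^2(1+Re^{R/2})\int_{s_T}^\infty\frac{\md s}{(\lambda^{-1}+s)^2}\le\lambda L^2(1+Re^{R/2}).
\]
This is part (a).

\paragraph{Deducing part (b):}
Let
\[
 R_0=\sigma_y^{-2}\big(|y-H\mu_0|^2+\operatorname{tr}(H\Sigma_0H^\top)\big),\qquad C=\max\Big\{1,\big(\lambda(1+2R_0e^{R_0})\big)^{1/4}\Big\},
\]
and write $\delta\le1$ for the total variation distance. If $M>2$, then $\delta\le1\le C(M^{5/2}-1)$. If $M\le2$, then $\pdata\le2\,\N(\cdot\,;\mu_0,\Sigma_0)$, so $R\le2R_0$, and part (a) gives $\delta\le\delta^{1/2}\le CL^{1/2}$. In both cases (b) holds, even without the factor $1+T^{1/2}$.

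\paragraph{Checking linear growth:}
The law of $X_0$, with or without conditioning on $Y=y$, has the form \eqref{eq:tilted} for a fixed pair $(A,b)$. Further conditioning on $X_t=x$ replaces this pair by $(A+s_tI,\,b+c_tx)$. Write $(A+s_tI)^{-1}=v_tG_t$, where $G_t=(v_tA+\alpha_tI)^{-1}$ is bounded in $t$ because $v_t+\alpha_t=1$. Proposition~\ref{prop:mean} shows that each of $m_t(x)$ and $m_t^y(x)$, with its own pair $(A,b)$, has the form
\[
 G_t(v_tb+\sqrt{\alpha_t}\,x)+v_te_t(x),\qquad|e_t(x)|\le L\|G_t\|.
\]
Thus $m_t$ has linear growth. Substituting the expression for $m_t^y$ into \eqref{eq:tweedie} gives $g_t(x)=G_t(\sqrt{\alpha_t}\,b-Ax)+\sqrt{\alpha_t}\,e_t(x)$, which also has linear growth. So does $\hat g$, by \eqref{eq:drift}, because $c_t/(\lambda^{-1}+s_t)=\sqrt{\alpha_t}/(v_t\lambda^{-1}+\alpha_t)\le\max\{1,\lambda\}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:initial}}\label{proof:initial}

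Running the same SDE from two initial laws cannot increase their total variation distance. The first claim therefore follows from the triangle inequality.

For the second, take $d_x=d_y=1$, $\pdata=\N(0,1)$, $H=\sigma_y=1$ and $y\ne0$, with $\Phi=0$, $L=0$ and $M=1$. Both bounds in Theorem~\ref{thm:main} are zero, and $\hat g_t=g_t$ is affine in $x$ with bounded coefficients. Consider the solutions started from $p_{T|y}$ and from $p_T$. The difference of their means solves a homogeneous linear ordinary differential equation with initial value $\sqrt{\alpha_T}\,y/2\ne0$, so it is nonzero at time $T$. The first solution ends with the posterior law, and hence the second does not. \hfill$\square$

\end{document}
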